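# A Holdout Proof of Generalization for Economic Notions of Fairness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness constraints are imposed on training data, but they are meant to protect a population. Hossain, Mladenovic, and Shah proved that group envy-freeness and group equitability carry over from one to the other when the classifiers have small empirical Rademacher complexity. Their proof invokes the standard Rademacher bound, which rests on a ghost sample and McDiarmid's inequality. We give a short, self-contained proof that needs neither. We read the Rademacher signs as a split of the sample into a training part and a holdout part, so that concentration is needed only for one fixed function at a time. The theorem is recovered at full strength, and the constant in its sample size drops from 512 to 16.

**CCS CONCEPTS:** • Theory of computation → Sample complexity and generalization bounds.

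**KEYWORDS:** Group envy-freeness, group equitability, Rademacher complexity, holdout

## 1 INTRODUCTION

A classifier that assigns loans or advertisements hands out outcomes that people value differently. Two ideas from economics help in judging such an assignment. Envy-freeness asks that nobody prefer another person's outcome, and equitability asks that everybody be equally well off. Hossain, Mladenovic, and Shah [8] averaged these conditions over groups, obtaining notions that include statistical parity and equalized odds as special cases.

Their main theorem [8, Theorem 4] says that these notions generalize. Let $\mathcal G$ be any finite collection of pairs of groups, and draw a sample of size at least $512\ln(8|\mathcal G|/\delta)/\epsilon^2$. If a family of classifiers has Rademacher complexity at most $\epsilon/8$ on the sample, then, except with probability $\delta$, empirical and population group envy differ by at most $\epsilon$. This holds for all pairs in $\mathcal G$ and all mixtures of classifiers from the family at once.

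Most of the work in that proof lies inside a cited result, the empirical Rademacher bound [14, Theorem 26.5]. To prove it, one compares the expectations of two suprema by means of a second, "ghost" sample. One then shows by a martingale argument that each supremum is close to its expectation. By contrast, a single classifier is easily validated on held-out data, since its error there is an average of independent terms.

This leads to our question: *Is the holdout argument for a single classifier enough to prove the uniform guarantee?*

### 1.1 Our Contributions

We show that it is. In a Rademacher sum, replace every negatively signed term by its population mean. Averaged over the signs, the result is half the generalization gap. For fixed signs, it does not depend on the negatively signed points, which therefore form a holdout set for its maximizer.

Section 4 turns these two observations into a proof of the theorem, with 16 in place of 512 and for both fairness notions simultaneously. The only outside tools are Hoeffding's lemma and the inequalities of Hölder and Markov.

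The shortest earlier argument we know is the textbook one with its redundant steps removed. The table compares the three proofs once all cited results are unfolded.

| Ingredient | Proof in [8] | Trimmed textbook proof | This paper |
|---|---|---|---|
| Ghost sample and symmetrization | yes | yes | no |
| McDiarmid's inequality (a martingale argument) | twice | once | no |
| Group-indicator lemma, convex-hull lemma, interpolated utilities | yes | no | no |
| Hoeffding's lemma and Markov's inequality | yes | yes | yes |
| One-coordinate contraction step | yes | yes | yes |
| Hölder's inequality | no | no | once |

Removing the third row is routine. Our contribution is the removal of the first two.

### 1.2 Related Work

**Envy-freeness in classification.** Balcan et al. [2] studied the generalization of individual envy-freeness for mixtures of classifiers. The group notions, the theorem proved here, and the plan of splitting envy into two utility terms and taking a union bound over groups are from [8].

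**Rademacher bounds.** Bounds in terms of empirical Rademacher complexity go back to Koltchinskii [10], Bartlett, Boucheron, and Lugosi [4], and Bartlett and Mendelson [5]. The expositions we know, including the recent [3], use symmetrization and McDiarmid's inequality. For $[0,1]$-valued functions, the usual one-sided confidence term is $3\sqrt{\ln(2/\delta)/(2n)}$ [12, Theorem 3.3]. Our argument gives $\sqrt{\ln(1/\delta)/n}$. Portier [13] also avoids concentration inequalities for suprema, but uses a ghost sample and obtains bounds in terms of shatter coefficients.

**Sample splitting.** Reading signs as a split of the sample is an established idea. It underlies maximal discrepancy [4] and the view of Rademacher penalties as resampling penalties [1]. Syrgkanis [15] analyzes hypotheses fitted to half-samples, using a ghost sample to obtain a bound in expectation. Controlling an average of dependent sums by convexity is due to Hoeffding [7]. Blum, Kalai, and Langford [6] use this idea for cross-validation, and Janson [9] uses the version with Hölder's inequality. We have not seen these ideas combined to prove the empirical Rademacher bound.

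**Contraction.** Our Lemma 2 is a special case of the Ledoux–Talagrand contraction principle [11], and its proof is the standard one [14, Lemma 26.9]. We claim no novelty for it and include it for completeness.

## 2 PRELIMINARIES

We use the model of [8]. An individual is a point $x^+\in\mathcal X^+$, of which a classifier sees the feature vector $x\in\mathcal X$. The classes are $[d]=\{1,\dots,d\}$.

**Classifiers:** Fix a nonempty family $\mathcal H$ of maps $\mathcal X\to[d]$. The set $\Delta^k(\mathcal H)$ consists of the mixtures $h=\sum_{j=1}^k\eta_jh_j$, where $h_j\in\mathcal H$ and $\eta$ is a probability vector.

**Utility:** Individual $x^+$ has utility $u(x^+,y)\in[0,1]$ for class $y$, and values a random class by its expected utility. We do not need the assumption of [8] that each individual's utilities sum to one.

**Samples:** A data point is a pair of individuals $z=(x_1^+,x_2^+)$ drawn from an arbitrary distribution $P$. The sample $S=(z_1,\dots,z_n)$ consists of independent draws $z_i=(x_{i,1}^+,x_{i,2}^+)$. We write $Pf=\mathbb E_{z\sim P}f(z)$ and $P_nf=\frac1n\sum_if(z_i)$. As usual, all functions and suprema that appear are assumed measurable.

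**Rademacher complexity:** For a family $\mathcal F$ of real functions of $z$, let

$$\mathcal R(\mathcal F\circ S)=\frac1n\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(z_i),$$

where $\mathbb E_\sigma$ is the uniform average over $\sigma\in\{-1,+1\}^n$.¹ For $b\in\{1,2\}$, let $\mathcal H_b=\{z\mapsto h(x_b):h\in\mathcal H\}$, with classes treated as integers.

**Hoeffding's lemma [7]:** If a random variable $X$ takes values in an interval of length one, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.²

> ¹ Definition 1 of [8] omits the factor $1/n$, although the proofs there use it. Since $\mathcal R\ge0$, omitting it only strengthens the hypothesis of the theorem, so that reading is covered too.
>
> ² The logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $X$ under a reweighted distribution on the same interval, and so is at most $1/4$.

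## 3 GROUP ENVY-FREENESS AND GROUP EQUITABILITY

**Groups:** Any subset of $\mathcal X^+$ may serve as a group. Let $\mathcal G$ be a finite nonempty set of pairs $G=(G_1,G_2)$ of groups. For a classifier $h$, a pair $G\in\mathcal G$, and $a,b\in\{1,2\}$, put

$$f^{ab}_{h,G}(z)=u(x_a^+,h(x_b))\cdot\mathbb 1[z\in G_1\times G_2].$$

This is the utility of individual $a$ for the outcome of individual $b$, counted only when the two individuals belong to their respective groups. Its empirical and population means are

$$U^S_{ab}(h,G)=P_nf^{ab}_{h,G},\qquad U_{ab}(h,G)=Pf^{ab}_{h,G}.$$

**Group envy-freeness:** Following [8, Section 5], empirical and population group envy are $V^S=U^S_{12}-U^S_{11}$ and $V=U_{12}-U_{11}$.

**Group equitability:** The corresponding signed violations are $W^S=U^S_{11}-U^S_{22}$ and $W=U_{11}-U_{22}$.

## 4 GENERALIZATION

The proof has two steps. Lemma 1 bounds the generalization gap of a function class by its Rademacher complexity, using the holdout argument. Lemma 2 passes from utilities to class labels. Theorem 1 then follows from a union bound.

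**Lemma 1.** *Let $\mathcal F$ be a nonempty family of $[0,1]$-valued functions, and let $t>0$. With probability at least $1-2e^{-nt^2}$,*

$$\sup_{f\in\mathcal F}|P_nf-Pf|\le2\mathcal R(\mathcal F\circ S)+t.$$

*Proof.* For a sign vector $\sigma$, call $J_\sigma=\{i:\sigma_i=-1\}$ the holdout set, and define

$$A_\sigma(f)=\sum_{i\notin J_\sigma}f(z_i)-|J_\sigma|\,Pf,\qquad Z_\sigma=\sup_fA_\sigma(f)-\sup_f\sum_i\sigma_if(z_i).$$

Each index is held out by half of the sign vectors, so $\mathbb E_\sigma A_\sigma(f)=\frac n2(P_nf-Pf)$. An average of suprema is at least the supremum of the averages. Hence, for every sample,

$$\sup_f(P_nf-Pf)-2\mathcal R(\mathcal F\circ S)\le\frac2n\,\mathbb E_\sigma Z_\sigma.\tag{1}$$

Now fix $\sigma$ and condition on the points outside $J_\sigma$. This determines $A_\sigma$. Given $\alpha>0$, pick $f$ with $A_\sigma(f)\ge\sup A_\sigma-\alpha$. Then

$$Z_\sigma\le\alpha+A_\sigma(f)-\sum_i\sigma_if(z_i)=\alpha+\sum_{i\in J_\sigma}\big(f(z_i)-Pf\big).$$

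Under the conditioning, $f$ is fixed and the held-out points are independent draws from $P$. For $\lambda>0$, Hoeffding's lemma therefore bounds the conditional expectation of $e^{\lambda Z_\sigma}$ by $e^{\lambda\alpha+\lambda^2|J_\sigma|/8}$. Letting $\alpha\to0$ and then removing the conditioning gives $\mathbb E_Se^{\lambda Z_\sigma}\le e^{\lambda^2|J_\sigma|/8}$.

By Hölder's inequality with $2^n$ equal exponents, and since $\mathbb E_\sigma|J_\sigma|=n/2$,

$$\mathbb E_S\,e^{\lambda\mathbb E_\sigma Z_\sigma}\le\prod_\sigma\big(\mathbb E_S\,e^{\lambda Z_\sigma}\big)^{2^{-n}}\le e^{\lambda^2n/16}.$$

Markov's inequality with $\lambda=4t$ shows that the right side of (1) exceeds $t$ with probability at most $e^{\lambda^2n/16-\lambda nt/2}=e^{-nt^2}$.

For the other direction, apply the same argument to $\{-f:f\in\mathcal F\}$. This family has the same Rademacher complexity, because $-\sigma$ is distributed as $\sigma$. ∎

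The second lemma rests on the fact that distinct labels differ by at least one, while utilities differ by at most one.

**Lemma 2.** *For any nonempty $T\subseteq[d]^n$ and any functions $\phi_1,\dots,\phi_n:[d]\to[0,1]$,*

$$\mathbb E_\sigma\max_{y\in T}\sum_i\sigma_i\phi_i(y_i)\le\mathbb E_\sigma\max_{y\in T}\sum_i\sigma_iy_i.$$

*Proof.* We replace $\phi_j(y_j)$ by $y_j$ for $j=1,\dots,n$ in turn. At step $j$, fix all signs except $\sigma_j$, and let $B(y)$ be the current sum of the other $n-1$ terms. Let $v,w\in T$ be maximizers for $\sigma_j=+1$ and $\sigma_j=-1$, respectively. The two maxima add up to

$$\begin{aligned}B(v)+B(w)+\phi_j(v_j)-\phi_j(w_j)&\le B(v)+B(w)+|v_j-w_j|\\&\le\max_{y\in T}\big(B(y)+y_j\big)+\max_{y\in T}\big(B(y)-y_j\big).\end{aligned}$$

For the last inequality, use whichever of $v,w$ has the larger $j$th coordinate in the first maximum, and the other in the second. Averaging over the remaining signs shows that the replacement does not decrease the expectation. ∎

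We can now prove the theorem of Hossain, Mladenovic, and Shah with the improved constant.

**Theorem 1.** *Let $\epsilon,\delta>0$ and $n\ge16\ln(8|\mathcal G|/\delta)/\epsilon^2$. With probability at least $1-\delta$, the sample $S$ has the following property. If $\mathcal R(\mathcal H_b\circ S)\le\epsilon/8$ for $b=1,2$, then for all $k\ge1$, $h\in\Delta^k(\mathcal H)$, and $G\in\mathcal G$,*

$$|V^S(h,G)-V(h,G)|\le\epsilon\qquad\text{and}\qquad|W^S(h,G)-W(h,G)|\le\epsilon.$$

*Proof.* Fix $G,a,b$, and let $\mathcal F=\{f^{ab}_{h,G}:h\in\mathcal H\}$. For any sample, Lemma 2 with

$$T=\{(h(x_{1,b}),\dots,h(x_{n,b})):h\in\mathcal H\},\qquad\phi_i(y)=u(x^+_{i,a},y)\cdot\mathbb 1[z_i\in G_1\times G_2]$$

gives $\mathcal R(\mathcal F\circ S)\le\mathcal R(\mathcal H_b\circ S)$.

Apply Lemma 1 with $t=\epsilon/4$ to each of these $4|\mathcal G|$ families. Except with probability $8|\mathcal G|e^{-n\epsilon^2/16}\le\delta$,

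$$|U^S_{ab}(h,G)-U_{ab}(h,G)|\le2\mathcal R(\mathcal H_b\circ S)+\epsilon/4\tag{2}$$

holds for all $G,a,b$ and all $h\in\mathcal H$. For a mixture, $U^S_{ab}-U_{ab}$ is a weighted average of its values at the components, so (2) holds for all mixtures as well.

Under the complexity hypothesis, the right side of (2) is at most $\epsilon/2$. Each of $V$ and $W$ is a difference of two terms $U_{ab}$, so the triangle inequality completes the proof. ∎

The complexity hypothesis concerns the random sample. Theorem 1 bounds the probability that it holds while the conclusion fails, which is also what the argument of [8] bounds.³ When the hypothesis holds for every sample, the conclusion holds outright with probability at least $1-\delta$. This is the situation in the application to linear one-vs-all classifiers [8, Theorem 5], which carries over unchanged.

> ³ One cannot instead condition on the hypothesis. Take $\mathcal X^+=\mathcal X=G_1=G_2=[0,1]$, $d=2$, and $u(x,y)=y-1$, and let $\mathcal H$ contain all measurable $h$ with $h(0)=1$. Let $x_1=0$, and let $x_2$ be $0$ with probability $1/2$ and uniform otherwise. If $p$ is the fraction of sample points with $x_2\ne0$, then $\mathcal R(\mathcal H_1\circ S)=0$ and, almost surely, $\mathcal R(\mathcal H_2\circ S)=p/2$. The classifier equal to $2$ on $(0,1]$ has $V^S=p$ and $V=1/2$. For $\epsilon=1/4$ and any $n$, the hypothesis has positive probability and forces $V-V^S\ge7/16$.

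## 5 DISCUSSION

The usual proof shows that the largest generalization gap and the Rademacher complexity are each close to their expectations. The theorem needs only a one-sided comparison between them on the same sample, and (1) supplies it directly. In particular, no bounded-differences estimate is hidden in Lemma 1. For a finite family of any size, its proof applies word for word to unbounded functions satisfying $Pe^{\lambda(f-Pf)}\le e^{\lambda^2/8}$ for all real $\lambda$, where McDiarmid's inequality is not available.

As in [8], the quantities $V$ and $W$ are weighted by the probability of $G_1\times G_2$. Guarantees conditional on membership in rare groups therefore require a proportionally smaller $\epsilon$.

Finally, for a single function, Hoeffding's inequality has the exponent $2nt^2$, whereas Lemma 1 has $nt^2$. We do not know whether the larger exponent holds for every family.

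## REFERENCES

[1] S. Arlot. 2009. Model selection by resampling penalization. *Electronic Journal of Statistics* 3, 557–624.

[2] M.-F. Balcan, T. Dick, R. Noothigattu, and A. D. Procaccia. 2019. Envy-free classification. In *Advances in Neural Information Processing Systems*.

[3] A. S. Bandeira, A. Singer, and T. Strohmer. 2026. *Mathematics of Data Science*. arXiv:2607.11938, Theorem 9.5.

[4] P. L. Bartlett, S. Boucheron, and G. Lugosi. 2002. Model selection and error estimation. *Machine Learning* 48, 85–113.

[5] P. L. Bartlett and S. Mendelson. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research* 3, 463–482.

[6] A. Blum, A. Kalai, and J. Langford. 1999. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Proceedings of COLT*.

[7] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

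[8] S. Hossain, A. Mladenovic, and N. Shah. 2020. Designing fairly fair classifiers via economic fairness notions. In *Proceedings of The Web Conference 2020*, 1559–1569. Our numbering follows the submitted version, *Economic Notions of Fairness for Machine Learning*.

[9] S. Janson. 2004. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 234–248.

[10] V. Koltchinskii. 2001. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory* 47, 1902–1914.

[11] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

[12] M. Mohri, A. Rostamizadeh, and A. Talwalkar. 2018. *Foundations of Machine Learning* (2nd ed.). MIT Press.

[13] F. Portier. 2026. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[14] S. Shalev-Shwartz and S. Ben-David. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

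[15] V. Syrgkanis. 2017. A sample complexity measure with applications to learning optimal auctions. arXiv:1704.02598.
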